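# The Limits of Similarity-Weighted FedAvg through Feature Learning Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning often weights client models by a softmax of client similarities. Huang, Shi, Cai and Suzuki (2024) proposed such a rule, Weighted FedAvg, on the strength of their analysis of FedAvg for two-layer ReLU convolutional networks. We prove a lower bound for this rule in their model. We assume weak signals, polynomially many small steps, their initialization range up to logarithmic factors, and a higher dimension than theirs.

Suppose that $\chi$ of the $K$ clients share a signal. In sufficiently wide networks, FedAvg multiplies a client's effective sample size by $\chi^2/K$, and the best convex weights multiply it by $\chi$. We show that Weighted FedAvg multiplies it by at most $1+(\chi-1)^2/(K-1)$, asymptotically, even if its temperature is tuned in every round with full knowledge of the data. This bound is attained. The rule therefore gains at most a factor of two over the better of FedAvg and local training, where a factor of $\sqrt K$ can be available. We construct an example in which its trained models are at chance level for every temperature schedule, while the same rule with input prototypes and a corrected self-similarity has vanishing test error.

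## 1 Introduction

In Federated Learning (FL), clients train on their own data and a server combines their models. FedAvg (McMahan et al., 2017) returns one average to everybody. When clients have different tasks, a natural refinement gives each client its own average, with more weight on the clients that resemble it.

Huang et al. (2024) gave this idea a basis in feature learning theory. In their model, client $k$ shares its signal with $\chi_k$ of the $K$ clients, itself included. Their test error bound for FedAvg has an exponent proportional to $\chi_k^2/K$, which suggests that weighting by similarity should recover a factor $K/\chi_k$. They propose Weighted FedAvg, whose weights are a softmax of the cosine similarities of class prototypes, and they test it empirically. Their theory does not cover this algorithm. It forms a closed loop, since the weights determine the models, which determine the next weights.

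We analyze this loop and determine how much of the factor $K/\chi_k$ it recovers. For wide networks in the weak-signal, high-dimensional regime of Assumptions 4.2 and 4.3, the test error of a trained model is
$$\Phi\big(-2\sqrt{sG}\big)+o(1).$$
Here $\Phi$ is the standard normal distribution function, $s$ is proportional to the local sample size, and the *gain* $G$ is as follows.

| Aggregation | Gain $G$ |
|---|---|
| Local training | $1$ |
| FedAvg | $\chi_k^2/K$ |
| **Weighted FedAvg, best temperature schedule** | $1+(\chi_k-1)^2/(K-1)$ |
| Best convex weights | $\chi_k$ |

We make three contributions.

- **A sharp lower bound at every temperature.** The third row holds for learned prototypes, for input prototypes and for cosines of local updates. Up to a factor $1/2$ in the error, the lower bound needs only polylogarithmic width (Theorem 4.5).
- **An optimal repair.** With enough local samples, input prototypes identify the groups perfectly, yet the lower bound still applies to them. Changing only the diagonal of their similarity matrix attains the optimal gain $\chi_k$ in wide networks (Theorem 4.6).
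- **A second obstacle for learned prototypes.** In wide networks, their similarity is determined to leading order by label counts. In a narrower parameter range, this also defeats nearest neighbors and every other rank-based rule (Theorem 4.7).

## 2 Related Work

**Federated Learning.** Sattler et al. (2021) cluster clients by the cosines of their updates, which Charles et al. (2021) observe to be close to zero in practice. Y. Huang et al. (2021) use a softmax of model similarities with a separately chosen self-weight. Chen et al. (2021) find an alternative between FedAvg and local training in a convex minimax setting. Our alternative is caused by the aggregation rule, since another rule does much better on the same data.

**Feature Learning Theory.** The signal-noise decomposition is due to Cao et al. (2022). We take the persistence of ReLU activations from Kou et al. (2023). Meng et al. (2024) compare coefficients with auxiliary sequences, and our comparison lemma uses a standard argument for monotone maps (Lemmens & Nussbaum, 2012). We also use the known fact that the odd part of a bias-free two-layer ReLU network is linear (see Zhang et al., 2025).

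**Theoretical Analysis of FL.** Bao et al. (2024) study local steps, Jhunjhunwala et al. (2025) study pre-training, and Pan et al. (2024) optimize a mixture of global and local prompts. The closest work is Li et al. (2026), who treat the model of Huang et al. with a fixed symmetric mixing matrix. Their early-time upper bound involves a linearized form of our gain. Their lower bound gives constant error when $s\chi_k$ is small, that is, when even ideal weights fail. Our Lemma B.1 uses their device of tracking the largest coefficient across clients. Our lower bound covers data-dependent weights and can give chance-level error while $s\chi_k\to\infty$.

**Kernels in High Dimension.** El Karoui & Wu (2016) showed that high-dimensional noise makes the diagonal of an affinity matrix harmful, and they recommended removing it. Our repair applies their idea. The new points here are that training makes learned prototypes equidistant, that the small remaining preferences do not accumulate over rounds, and the resulting exact limit on the test error.

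## 3 Preliminary

### 3.1 Notations

Limits are taken as $d\to\infty$, and $L=\log d$. The symbols $O(\cdot)$, $o(\cdot)$ and $\lesssim$ are uniform over clients, samples, filters, times and aggregation weights. A quantity is *negligible* if it is uniformly smaller than every fixed power of $1/d$. The all-ones matrix is $\mathbf J$.

### 3.2 Data Model

We use the model of Huang et al. (2024). There are $K\ge2$ clients and $C\le K$ orthogonal signals of common norm $\|\boldsymbol\mu\|>0$. Client $k$ holds one of them, $\boldsymbol\mu_k$. The assignment is arbitrary unless stated otherwise. Write $k\sim l$ if $\boldsymbol\mu_k=\boldsymbol\mu_l$, and let $\chi_k=|\{l:l\sim k\}|$.

Let $\mathbf P$ project onto the orthogonal complement of the signals. A sample from $\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and input
$$\mathbf x=[\mathbf x^{(1)},\mathbf x^{(2)}]=[y\boldsymbol\mu_k,\boldsymbol\xi],\qquad \boldsymbol\xi\sim\mathcal N(0,\sigma_p^2\mathbf P)\text{ independent of }y.$$
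Each client draws $\bar n$ samples independently, and $n=K\bar n$. Sample $i\in[n]$ belongs to client $k(i)$. The samples of client $k$ form $I_k$, and those with label $y$ form $I_k^y$.

### 3.3 Neural Network Model

With $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1/2$, the network is
$$f(\mathbf W,\mathbf x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,h_{j,r}(\mathbf x),\qquad h_{j,r}(\mathbf x)=\sigma(\langle\mathbf w_{j,r},\mathbf x^{(1)}\rangle)+\sigma(\langle\mathbf w_{j,r},\mathbf x^{(2)}\rangle).$$
All clients start from the same independent filters $\mathbf w^{(0)}_{j,r}\sim\mathcal N(0,\sigma_0^2\mathbf I)$.

### 3.4 Objective Function and Weighted FedAvg

Client $k$ has loss $\mathcal L_k(\mathbf W)=\bar n^{-1}\sum_{i\in I_k}\log(1+e^{-y_if(\mathbf W,\mathbf x_i)})$. For $0\le t<T$, training follows
$$\mathbf W_k^{(t+1)}=\sum_l S^{(t)}_{kl}\big(\mathbf W_l^{(t)}-\eta\nabla\mathcal L_l(\mathbf W_l^{(t)})\big).\tag{1}$$
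A *weight sequence* is any sequence of row-stochastic matrices $\mathbf S^{(t)}$. The test error is $\mathrm{err}_k^{(t)}=\mathbb P_{\mathcal D_k}[yf(\mathbf W_k^{(t)},\mathbf x)<0]$.

With $E$ local steps per round, $\mathbf S^{(t)}=\mathbf I$ unless $E$ divides $t+1$. At the remaining steps, *Weighted FedAvg* uses
$$S^{(t)}_{kl}=\frac{\exp(\mathrm{sim}_{kl}/\tau_t)}{\sum_{l'}\exp(\mathrm{sim}_{kl'}/\tau_t)},\qquad \mathrm{sim}_{kl}=\frac{\langle\mathbf p_k,\mathbf p_l\rangle}{\|\mathbf p_k\|\|\mathbf p_l\|}.\tag{2}$$
The temperature $\tau_t\in[0,\infty]$ is common to all clients. The value $0$ means local training, and $\infty$ means FedAvg. We consider three descriptors $\mathbf p_k$, each computed just before aggregation.

- **Learned prototypes** concatenate the means of $(h_{j,r}(\mathbf x_i))_{j,r}$ over $I_k^+$ and over $I_k^-$, using client $k$'s model. This is the rule in Section 6.2 of Huang et al.
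- **Input prototypes** concatenate the two class means of $\mathbf x_i^{(1)}+\mathbf x_i^{(2)}$.
- **Updates** are the change in client $k$'s model during the local steps of the round.

## 4 Main Results

### 4.1 Coefficient Dynamics for Arbitrary Weights

Let $g(z)=1/(1+e^z)$, and define
$$\mathrm{SNR}=\frac{\|\boldsymbol\mu\|}{\sigma_p\sqrt d},\qquad s=\frac{\bar n\|\boldsymbol\mu\|^4}{\sigma_p^4d},\qquad a=\sigma_0\sigma_p\sqrt d,\qquad \kappa=\frac{\eta\sigma_p^2d}{\bar nm}.$$
For sample $i$, write $M_i^{(t)}=y_if(\mathbf W^{(t)}_{k(i)},\mathbf x_i)$ and $z^{(t)}_{i,j,r}=\langle\mathbf w^{(t)}_{k(i),j,r},\boldsymbol\xi_i\rangle$. Set
$$\boldsymbol\Pi^{(t,u)}=\mathbf S^{(t-1)}\cdots\mathbf S^{(u)},\qquad \lambda^{(t)}_{k,i}=\kappa\sum_{u<t}\Pi^{(t,u)}_{k,k(i)}\,g(M_i^{(u)}).$$
Define $\rho^{(t)}_{k,i,j,r}$ by the same sum with the extra factor $\sigma'(z^{(u)}_{i,j,r})$. Define $\gamma^{(t)}_{k,i,j,r}$ likewise with the extra factor $\sigma'(\langle\mathbf w^{(u)}_{k(i),j,r},y_i\boldsymbol\mu_{k(i)}\rangle)$. Both lie in $[0,\lambda^{(t)}_{k,i}]$.

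**Lemma 4.1.** *For every weight sequence,*
$$\mathbf w^{(t)}_{k,j,r}=\mathbf w^{(0)}_{j,r}+\frac{j}{\sigma_p^2d}\sum_{i=1}^n\big(\gamma^{(t)}_{k,i,j,r}\boldsymbol\mu_{k(i)}+\rho^{(t)}_{k,i,j,r}y_i\boldsymbol\xi_i\big).\tag{3}$$

This follows by differentiating $\mathcal L_k$ and unrolling (1). We will approximate the coefficients by a single $K\times K$ recursion:
$$\mathbf X^{(0)}=0,\qquad \mathbf X^{(t+1)}=\mathbf S^{(t)}\Big(\mathbf X^{(t)}+\kappa\,\mathrm{diag}\big(g(X^{(t)}_{ll}/2)\big)_{l\in[K]}\Big).\tag{4}$$
Let $\mathbf X_k$ denote row $k$. For $t\ge1$, the *gain* of client $k$ is
$$G_k^{(t)}=\Big(\sum_{l\sim k}X^{(t)}_{kl}\Big)^2\Big/\|\mathbf X_k^{(t)}\|^2.\tag{5}$$

### 4.2 Weighted FedAvg Gains at Most a Factor of Two

**Assumption 4.2.** *For some $0<\varepsilon\le L^{-10}$:*

1. *$d\ge\varepsilon^{-4}\kappa^{-2}mn^2$ and $\|\boldsymbol\mu\|^4\le\sigma_p^4d$.*
2. *$\bar n,m\ge L^6$ and $T\le d^{O(1)}$.*
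3. *$\kappa\le\bar n^{-1/2}$ and $\varepsilon^{-2}n/(\sigma_pd)\le\sigma_0\le1/(L\sigma_p\sqrt d)$.*

With $\varepsilon=L^{-10}$, the conditions on $\bar n$, $m$ and $\sigma_0$ are those of Huang et al. up to logarithmic factors. Our dimension condition is stronger. The signal condition says $s\le\bar n$, so it includes the regime $s=O(1)$ in which local training has constant error. The exact formulas need one more assumption.

**Assumption 4.3 (Wide network).** *$\eta\le K/(\sigma_p^2d)$ and $Ka^2d=o(\bar nm)$.*

Theorems 4.4–4.6 hold on one event of probability at least $1-1/d$. This event does not depend on the weights, so weights and temperatures may depend on all the data.

**Theorem 4.4 (Test error for arbitrary weights).** *Under Assumptions 4.2 and 4.3, for every weight sequence, every $k$ and every $3/\kappa\le t\le T$,*
$$\mathrm{err}^{(t)}_k=\Phi\Big(-2\sqrt{sG_k^{(t)}}\Big)+o(1).$$

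Local training has gain $1$. By symmetry, FedAvg has gain $\chi_k^2/K$ at the end of each round. Cauchy–Schwarz gives $G_k\le\chi_k$ for all weights, with equality for uniform averaging within groups. Our main result places Weighted FedAvg on this scale.

**Theorem 4.5 (Lower bound at every temperature).** *Let*
$$G_k^\star=1+\frac{(\chi_k-1)^2}{K-1}.$$
*Under Assumption 4.2, for each of the three descriptors, every $E$, every temperature schedule, every $k$ and every $1\le t\le T$, Weighted FedAvg satisfies*
$$\mathrm{err}_k^{(t)}\ge\tfrac12\,\Phi\Big(-(2+o(1))\sqrt{sG_k^\star}-o(1)\Big).$$
*If Assumption 4.3 also holds and $t\ge3/\kappa$ is a multiple of $E$, then*
$$\inf_{\text{schedules}}\mathrm{err}^{(t)}_k=\Phi\big(-2\sqrt{sG_k^\star}\big)+o(1).$$

Note that $G_k^\star\le1+\chi_k^2/K$, the sum of the two baseline gains. At $\chi_k=\sqrt K$ this is at most $2$, while the best weights give $\sqrt K$.

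### 4.3 What Can Be Repaired

**Theorem 4.6 (Correcting the diagonal).** *Suppose that Assumptions 4.2 and 4.3 hold, $\bar ns\ge L^7$ and $\chi_k\ge2$. Use input prototypes in (2), replace each $\mathrm{sim}_{ll}$ by $\max_{l'\ne l}\mathrm{sim}_{ll'}$, and take $\tau$ to be $L^{-2}$ times the largest off-diagonal similarity. Then, for every multiple $t$ of $E$ in $[3/\kappa,T]$,*
$$\mathrm{err}_k^{(t)}=\Phi\big(-2\sqrt{s\chi_k}\big)+o(1).$$

One could instead abandon the softmax. Call a rule *rank-based* if its weights depend only on how each client orders the others by similarity, in the current and earlier rounds. Averaging with nearest neighbors is an example.

**Theorem 4.7 (Ranks of learned prototypes).** *Suppose that Assumptions 4.2 and 4.3 hold with $\varepsilon\le\bar n^{-5}$ and $K^4=o(\bar n)$. Let the client signals be independent and uniform over the $C$ choices. For every rank-based rule using learned prototypes, every $k$ and every deterministic $t\in[3/\kappa,T]$,*
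$$\mathbb E\,\mathrm{err}_k^{(t)}\ge\Phi\Big(-2\sqrt{s(2+K/C^2)}\Big)-o(1).$$

For groups of size about $K/C$, the term $K/C^2$ is again the gain of FedAvg.

## 5 Proof Sketch

If the initialization is large relative to the width, it dominates the test noise and the lower bound is direct (Appendix C). The main case is
$$a^2d\le L^4K^2\bar nm,\tag{6}$$
which Assumption 4.3 implies. The lemmas in this section assume Assumption 4.2, condition (6) and the event of Lemma A.1. Their complete proofs are in Appendix B.

### 5.1 Iterative Analysis of Coefficients

Let $\theta=\varepsilon/\sqrt{\bar n}$ and $A_{ir}=\mathbb 1[z^{(0)}_{i,y_i,r}>0]$. Call the pair $(i,r)$ *fragile* if $|z^{(0)}_{i,y_i,r}|\le a\theta$. We show that the other pairs never change their activation, whatever the server does.

**Lemma 5.1.** *For every weight sequence and every $t\le T$:*

- *(a) $\lambda_{k,i}=(1+O(\theta))X_{k,k(i)}$.*
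- *(b) $\rho_{k,i,y_i,r}=A_{ir}\lambda_{k,i}$ unless $(i,r)$ is fragile. Always $\rho_{k,i,-y_i,r}=O(\kappa)$.*
- *(c) $\sum_{i\in I_l}\gamma_{k,i,j,r}=(1+o(1))\,\bar nX_{kl}/2$.*

### 5.2 Geometry of the Similarities

By Lemma 5.1, a learned prototype mainly records which filters were activated by the client's noise at initialization. These records are nearly independent across clients, even within a group. The weight history affects their scale, which the cosine removes. This breaks the closed loop. Put $\omega_k=\frac12(1/|I_k^+|+1/|I_k^-|)$.

**Lemma 5.2.** *For every weight history and all $k\ne l$, learned prototypes satisfy*
$$\mathrm{sim}_{kl}=\big[(1+\omega_k)(1+\omega_l)\big]^{-1/2}+O(\sqrt\varepsilon/\bar n),\tag{7}$$
*input prototypes satisfy*
$$\mathrm{sim}_{kl}=(1+O(L^{-5}))\,\tfrac12\sqrt{\bar ns/d}\;\mathbb 1[k\sim l]+O(\sqrt{L/d}),\tag{8}$$
*and updates satisfy $\mathrm{sim}_{kl}=O(\varepsilon)$. In all three cases,*
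$$1-\mathrm{sim}_{kl}=(1+O(L^{-5}))D,\tag{9}$$
*where $D=2/\bar n$ for learned prototypes and $D=1$ otherwise.*

At a low temperature, each client therefore keeps its own model. At any temperature high enough for the others to matter, they receive almost equal weights. The remaining inequalities between these weights do not build up over time.

**Lemma 5.3.** *Under (2) and (9), $G_k^{(t)}\le(1+o(1))G_k^\star$ for every schedule and $1\le t\le T$. For each $k$ and each such $t$ divisible by $E$, some schedule has $G_k^{(t)}=(1+o(1))G_k^\star$.*

### 5.3 Test Error Analysis for Generalization

The odd part of the network is a linear classifier, and the network has at least half of its test error. Lemma 5.1 bounds the normalized margin of this classifier by about $2\sqrt{sG_k}$. Under Assumption 4.3 the even part is of lower order, which gives the exact formulas. Appendix C contains the proofs.

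## 6 A Separating Example

Let $K\to\infty$ through squares, with $\sqrt K$ groups of size $\sqrt K$. Take
$$\bar n=K,\quad m=K^5,\quad d=K^{22},\quad \sigma_0=\frac{L^{20}n}{\sigma_pd},\quad\eta=\frac1{\sigma_p^2d},\quad E\le\sqrt K,$$
and choose $\|\boldsymbol\mu\|$ so that $s=K^{-1/4}$. Then $\kappa=K^{-6}$ and $a^2d=L^{40}K^4$. Assumptions 4.2 and 4.3 hold with $\varepsilon=L^{-10}$, and $\bar ns\ge L^7$. Assumption 4.2 of Huang et al. also holds.

Here $sG_k^\star\le2K^{-1/4}$, while $s\chi_k=K^{1/4}$. At the end of any round with $3K^6\le t\le d^{O(1)}$, every client has the following test errors.

- Local training and FedAvg have error $1/2+o(1)$.
- Weighted FedAvg has error $1/2+o(1)$, for all three descriptors and every temperature schedule.
- The rule of Theorem 4.6 has error $o(1)$.

By (8), input prototypes place every member of a client's group above every outsider. The softmax rule thus fails even when its similarities identify the groups perfectly.

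## 7 Conclusion

In the regime studied here, Weighted FedAvg can at best add the gains of local training and FedAvg. Self-similarity keeps it from using informative scores, and noise memorization makes the leading term of its learned scores uninformative.

Our proofs use full-batch steps, a temperature common to all clients, and the dimension and initialization conditions of Assumption 4.2. Smaller initializations remain open. We report no experiments. Our results do not contradict the real-data experiments of Huang et al., which use deeper networks and other kinds of heterogeneity.

## A Preliminary Lemmas

Assumption 4.2 is in force throughout. It gives
$$n\sqrt{L/d}\le\varepsilon,\qquad n/\sqrt d\le\varepsilon^2a,\qquad a\le1/L,\qquad\mathrm{SNR}^2\le d^{-1/2}.\tag{10}$$
Under (6), it also gives $m\ge\bar n/(\varepsilon L)^4$ and $a^2\le(\varepsilon L)^4\kappa^2/\bar n$. Hence, under (6),
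$$\sqrt{L/m}\le\theta,\qquad a\sqrt L\le\kappa\theta.\tag{11}$$

### A.1 Concentration

Let $\mathbf v^{(0)}=m^{-1}\sum_{j,r}j\mathbf w^{(0)}_{j,r}$ and $B^y_{kr}=|I_k^y|^{-1}\sum_{i\in I_k^y}(2A_{ir}-1)$. Let $F_{kr}$ count the $i\in I_k$ for which $(i,r)$ is fragile. Call a family of vectors *almost orthonormal* if its Gram matrix is entrywise within $O(\sqrt{L/d})$ of the identity. For a family of $O(n)$ such vectors, (10) shows that the Gram matrix is $\mathbf I+o(1)$ in operator norm.

**Lemma A.1.** *With probability at least $1-1/d$, the following hold for all indices.*

1. *$|I_k^y|=\bar n/2+O(\sqrt{\bar nL})$.*
2. *The vectors $\boldsymbol\xi_i/(\sigma_p\sqrt d)$ are almost orthonormal together with all $\mathbf P\mathbf w^{(0)}_{j,r}/(\sigma_0\sqrt d)$, and also together with $\mathbf P\mathbf v^{(0)}/(\sigma_0\sqrt{2d/m})$. The $2K$ vectors $\sum_{i\in I_k^y}\boldsymbol\xi_i/(\sigma_p\sqrt{|I_k^y|d})$ are almost orthonormal. In particular, $|z^{(0)}_{i,j,r}|\lesssim a\sqrt L$.*
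3. *$|\langle\mathbf w^{(0)}_{j,r},\boldsymbol\mu_k\rangle|\lesssim a\,\mathrm{SNR}\sqrt L$ and $|\langle\mathbf v^{(0)},\boldsymbol\mu_k\rangle|\lesssim a\,\mathrm{SNR}\sqrt{L/m}$.*
4. *For each $i$, at least $m/4$ indices $r$ have $z^{(0)}_{i,y_i,r}>a/2$, only $O(m\theta+L)$ give fragile pairs, and $m^{-1}\sum_rA_{ir}=1/2+O(\sqrt{L/m})$. Also $F_{kr}\lesssim\bar n\theta+L$.*
5. *$\big|\sum_{i'\in I_l^j\setminus\{i\}}A_{i'r}\langle\boldsymbol\xi_{i'},\boldsymbol\xi_i\rangle\big|\lesssim\sigma_p^2\sqrt{\bar ndL}$.*
6. *$(2m)^{-1}\sum_{y,r}B^y_{kr}B^y_{lr}=\omega_k\mathbb 1[k=l]+O\big(L^{3/2}/(\bar n\sqrt m)+\sqrt{L/d}\big)$.*

*Proof.* Since $n,m\le d$, all union bounds have polynomial size. Items 1–3 are the usual binomial, Gaussian and chi-square bounds, using $\operatorname{rank}\mathbf P=d-C$ and $C\le\sqrt d$.

The variables $z^{(0)}_{i,y_i,r}$ are independent over $r$ given the data. They are independent over $i$ given the labels and the initialization. In both cases they are centered Gaussians of variance $(1+o(1))a^2$. Bernstein's inequality gives item 4.

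For item 5, condition on everything except $\boldsymbol\xi_i$. The sum is a centered Gaussian. Its variance is $O(\sigma_p^4\bar nd)$ whenever the other noise vectors are almost orthonormal.

For item 6, fix labels satisfying item 1. Given the initialization, $B^y_{kr}$ is a mean of independent fair signs. So $|B^y_{kr}|>c_0\sqrt{L/\bar n}$ has probability at most $d^{-10}$ for a large constant $c_0$. By Markov's inequality, outside a set of data of probability $O(d^{-4})$, its conditional probability given the data is at most $d^{-5}$ for all $k,y$. This conditional probability does not depend on $r$.

Given the data, the products $B^y_{kr}B^y_{lr}$ are independent over $r$. The signs of two centered jointly Gaussian variables with correlation $q$ have covariance $(2/\pi)\arcsin q$. So each product has mean $\mathbb 1[k=l]/|I_k^y|+O(\sqrt{L/d})$. Clip the products at $\pm c_0^2L/\bar n$. This moves their means by $O(d^{-5})$, and it changes no product except with probability $O(d^{-3})$. Hoeffding's inequality finishes the proof. □

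### A.2 Stability of the Recursion

The map $\Gamma(x)=x+\kappa g(x/2)$ is increasing, because $\kappa\le1$. Also $\Gamma(x)\ge x+\kappa/3$ on $[0,1]$. A local step in (4) sends a row sum $\Sigma$ to at least $\Gamma(\Sigma)$, and averaging cannot lower the smallest row sum. Therefore
$$\|\mathbf X_k^{(t)}\|\ge K^{-1/2}\sum_lX^{(t)}_{kl}\ge K^{-1/2}\min\{1,\kappa t/3\}.\tag{12}$$

**Lemma A.2.** *Fix $l$, with basis vector $\mathbf e_l$. Suppose that $\boldsymbol\lambda^{(0)}=0$ and that, for $u<t$,*
$$\boldsymbol\lambda^{(u+1)}=\mathbf S^{(u)}\big(\boldsymbol\lambda^{(u)}+\kappa g(M^{(u)})\mathbf e_l\big),\qquad e^{-\delta}\lambda_l^{(u)}/2-\delta\le M^{(u)}\le e^{\delta}\lambda_l^{(u)}/2+\delta.$$
*Then $e^{-\delta}X^{(t)}_{kl}\le\lambda^{(t)}_k\le e^\delta X^{(t)}_{kl}$ for all $k$.*

*Proof.* We use induction. The function $g$ is decreasing and $\log g$ is $1$-Lipschitz, so
$$\lambda_l+\kappa g(M)\le e^\delta\Gamma(e^{-\delta}\lambda_l)\le e^\delta\Gamma(X_{ll}),\qquad \lambda_l+\kappa g(M)\ge e^{-\delta}\Gamma(e^{\delta}\lambda_l)\ge e^{-\delta}\Gamma(X_{ll}).$$
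The local step leaves the other coordinates unchanged. Multiplication by $\mathbf S^{(u)}$ preserves entrywise inequalities. □

**Lemma A.3.** *Let $\bar{\mathbf S}$ be a weight sequence on a set $\mathcal K\subseteq[K]$, with associated $\bar{\boldsymbol\Pi}$, $\bar{\mathbf X}$ and $\bar G$. Suppose that, for all $u<t\le T$ and $k\in\mathcal K$, up to negligible errors, $\Pi^{(t,u)}_{kl}$ equals $(1+o(1))\bar\Pi^{(t,u)}_{kl}$ for $l\in\mathcal K$ and equals $0$ otherwise. Then, for $k\in\mathcal K$ and $1\le t\le T$,*
$$\sqrt{G_k^{(t)}}=(1+o(1))\sqrt{\bar G_k^{(t)}}+o(1).$$

*Proof.* Fix $l\in\mathcal K$ and put $\lambda_k^{(t)}=\kappa\sum_{u<t}\bar\Pi^{(t,u)}_{kl}g(X^{(u)}_{ll}/2)$. Since $T\le d^{O(1)}$, we have $X_{kl}=(1+o(1))\lambda_k$ up to a negligible error. Apply Lemma A.2 to $\bar{\mathbf S}$, with $M^{(u)}=X^{(u)}_{ll}/2$ and $\delta=o(1)$. It gives $\lambda_k=(1+o(1))\bar X_{kl}$. For $l\notin\mathcal K$, the entry $X_{kl}$ is negligible. By (12), $\|\bar{\mathbf X}_k\|\ge1/d$, so the negligible errors change $\sqrt{G_k}$ by $o(1)$. □

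## B Complete Proof for Coefficient Dynamics

We work on the event of Lemma A.1. Put $q_i=\|\boldsymbol\xi_i\|^2/(\sigma_p^2d)=1+O(\sqrt{L/d})$. By (3),
$$z^{(t)}_{i,j,r}=z^{(0)}_{i,j,r}+jy_iq_i\rho^{(t)}_{k(i),i,j,r}+c^{(t)}_{i,j,r},\qquad c^{(t)}_{i,j,r}=\frac j{\sigma_p^2d}\sum_{i'\ne i}\rho^{(t)}_{k(i),i',j,r}\,y_{i'}\langle\boldsymbol\xi_{i'},\boldsymbol\xi_i\rangle.\tag{13}$$

### B.1 Coarse Bounds

The next lemma does not use (6).

**Lemma B.1.** *For every weight sequence and $t\le T$, we have $\lambda_{k,i}\lesssim L$ and $\rho_{k,i,-y_i,r}\lesssim a\sqrt L+\kappa$. If $z^{(0)}_{i,y_i,r}>a/2$, then $z^{(t)}_{i,y_i,r}>0$. In the model of client $k(i)$,*
$$h_{j,r}(\mathbf x_i)=\mathbb 1[j=y_i]\,q_i\rho_{k(i),i,j,r}+O(a\sqrt L).\tag{14}$$

*Proof.* We show by induction that $\max_{k,i}\lambda^{(t)}_{k,i}\le5\log T+1+et/T$. Assume this up to time $t$. By (10) and Lemma A.1, at all these times,
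$$|c_{i,j,r}|\lesssim nL^{3/2}/\sqrt d=o(a),\qquad |\langle\mathbf w_{k,j,r},\boldsymbol\mu_l\rangle|\lesssim a\,\mathrm{SNR}\sqrt L+nL\,\mathrm{SNR}^2=o(a).$$
Now (13) gives (14). It also shows that a filter with $z^{(0)}_{i,y_i,r}>a/2$ has always been active on $\boldsymbol\xi_i$, so its coefficient $\rho$ equals $\lambda$. There are at least $m/4$ such filters. Hence $M_i\ge\lambda_{k(i),i}/5-1$.

Consider the next local step. If $\lambda_{k(i),i}\le5\log T$, it grows by at most $\kappa\le1$. Otherwise it grows by at most $e^{-M_i}\le e/T$. Averaging cannot increase $\max_k\lambda_{k,i}$. This closes the induction.

Finally, $\rho_{k(i),i,-y_i,r}$ grows in a local step only if $z_{i,-y_i,r}\ge0$. By (13), it is then $O(a\sqrt L)$, and it grows by at most $\kappa$. Again, averaging cannot increase the maximum over clients. □

### B.2 Proof of Lemma 5.1

We show by induction that $|c^{(t)}_{i,j,r}|<a\theta$. Assume this at all times before $t$.

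Let $(i,r)$ be non-fragile. If $A_{ir}=1$, then (13) gives $z^{(u)}_{i,y_i,r}>0$ for $u<t$. If $A_{ir}=0$, induction on $u$ gives $\rho^{(u)}_{k,i,y_i,r}=0$ for all $k$, and hence $z^{(u)}_{i,y_i,r}<0$, for $u<t$. This proves the first part of (b) up to time $t$. The second part follows from Lemma B.1 and (11).

Item 4 of Lemma A.1, together with (11) and (14), now gives, up to time $t$,
$$\frac1m\sum_r\rho_{k,i,y_i,r}=\big(\tfrac12+O(\theta)\big)\lambda_{k,i},\qquad M_i=\big(\tfrac12+O(\theta)\big)\lambda_{k(i),i}+O(\theta).\tag{15}$$
The constants do not depend on $t$. Lemma A.2, applied to $(\lambda_{k,i})_k$ with $\delta=O(\theta)$, proves (a) up to time $t$. In particular, $X_{kl}\lesssim L$.

To bound $c^{(t)}$, fix $k,j,r$. Split the samples into non-fragile ones of label $j$, fragile ones of label $j$, and those of label $-j$. This gives
$$\sum_{i'}\big|\rho_{k,i',j,r}-X_{k,k(i')}A_{i'r}\mathbb 1[y_{i'}=j]\big|\lesssim nL\theta+KL(\bar n\theta+L)+n\kappa\lesssim\frac{nL}{\sqrt{\bar n}}.$$
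Use item 5 of Lemma A.1 for the main term and item 2 for this remainder. By (10),
$$|c^{(t)}_{i,j,r}|\lesssim KL\sqrt{\frac{\bar nL}d}+\frac{nL}{\sqrt{\bar n}}\sqrt{\frac Ld}\lesssim L^{3/2}\varepsilon\,a\theta=o(a\theta).$$
This closes the induction.

For (c), combine (a) and (15) to get $M_i=X_{ll}/2+O(L\theta)$ for $i\in I_l$. So for each label $y$,
$$\sum_{i\in I_l^y}g(M_i)=(1+o(1))\,\frac{\bar n}2\,g(X_{ll}/2).$$
Insert this in the definition of $\gamma$ and use $\sigma'(z)+\sigma'(-z)=1$. The result is (c). □

### B.3 Proof of Lemma 5.2

The model just before an aggregation is the model obtained by replacing that weight matrix with $\mathbf I$. Lemma 5.1 therefore applies to it.

**Learned prototypes.** Just before aggregation, $x:=X_{kk}\ge\Gamma(0)=\kappa/2$. Hence $a\sqrt L\lesssim\theta x$ by (11). By (14) and Lemma 5.1, the coordinate of $\mathbf p_k$ for class $y$ and filter $(j,r)$ is
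$$\mathbb 1[j=y]\,\frac x2(1+B^y_{kr})+O\big(x(\theta+F_{kr}/\bar n)\big).$$
Divide all inner products by $2m$. Let $\mathbf 1$ be the indicator of the coordinates with $j=y$, which is a unit vector. Let $\mathbf B_k$ have entries $B^y_{kr}$ on these coordinates and zero elsewhere. Then $\mathbf p_k=\frac x2(\mathbf 1+\mathbf u_k)$, where item 4 of Lemma A.1 gives
$$\|\mathbf u_k-\mathbf B_k\|^2\lesssim\theta^2+\max_r\frac{F_{kr}}{\bar n}\cdot\frac1m\sum_r\frac{F_{kr}}{\bar n}\lesssim\theta^2+\Big(\theta+\frac L{\bar n}\Big)\theta\lesssim\frac\varepsilon{\bar n}.$$
Items 4 and 6, with (10) and (11), then give
$$\langle\mathbf u_k,\mathbf 1\rangle=O(\sqrt{\varepsilon/\bar n}),\qquad\langle\mathbf u_k,\mathbf u_l\rangle=\omega_k\mathbb 1[k=l]+O(\sqrt\varepsilon/\bar n).$$
Put $\tilde{\mathbf u}_k=(\mathbf u_k-\langle\mathbf u_k,\mathbf 1\rangle\mathbf 1)/(1+\langle\mathbf u_k,\mathbf 1\rangle)$. These vectors are orthogonal to $\mathbf 1$ and satisfy the same Gram estimate. Since $\mathbf p_k$ is a positive multiple of $\mathbf 1+\tilde{\mathbf u}_k$, we obtain (7).

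With $\Delta_k=|I_k^+|-|I_k^-|$, we have
$$\omega_k=\frac{2\bar n}{\bar n^2-\Delta_k^2}=\frac2{\bar n}\big(1+O(L/\bar n)\big).\tag{16}$$
Since $\sqrt\varepsilon$ and $L/\bar n$ are at most $L^{-5}$, (9) follows.

**Input prototypes.** Item 2 of Lemma A.1 gives, for all $k,l$,
$$\frac{\langle\mathbf p_k,\mathbf p_l\rangle}{\sigma_p^2d}=2\,\mathrm{SNR}^2\,\mathbb 1[k\sim l]+2\omega_k\mathbb 1[k=l]+O\Big(\frac{\sqrt{L/d}}{\bar n}\Big).$$
Use (16) and $\bar n\,\mathrm{SNR}^2=\sqrt{\bar ns/d}\le\varepsilon$ to get (8) and (9).

**Updates.** For $i\in I_k$, let $b_i$ be the sum of $\kappa g(M_i)$ over the round, and let $\mathbf b_k=(b_i)_{i\in I_k}$. In the normalization of (3), sample $i$ contributes coefficients of at most $b_i$ to each filter. By Lemma B.1, its noise coefficient equals $b_i$ in at least $m/4$ filters. So, for $k\ne l$,
$$\|\mathbf p_k\|^2\gtrsim\frac{m\|\mathbf b_k\|_2^2}{\sigma_p^2d},\qquad|\langle\mathbf p_k,\mathbf p_l\rangle|\lesssim\frac{m\|\mathbf b_k\|_1\|\mathbf b_l\|_1}{\sigma_p^2d}\big(\sqrt{L/d}+\mathrm{SNR}^2\big).$$
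Hence $|\mathrm{sim}_{kl}|\lesssim\bar n\sqrt{L/d}\le\varepsilon$. □

### B.4 Proof of Lemma 5.3

In each round put $\beta=D/\tau$. If $\beta>L^2$, the off-diagonal weights are negligible. Replacing all such matrices by $\mathbf I$ changes each entry of each $\boldsymbol\Pi$ negligibly, because the factors are stochastic and $T,K\le d^{O(1)}$. Set $\bar{\mathbf S}=\mathbf I$ for these rounds and for steps without aggregation. For the other rounds, set
$$\bar{\mathbf S}=\bar\alpha\mathbf I+(1-\bar\alpha)\frac{\mathbf J}K,\qquad\bar\alpha=\frac{e^\beta-1}{e^\beta+K-1}.$$
This is the softmax for exactly equidistant descriptors.

**One factor.** Let $\beta\le L^2$ and $Z_l=\sum_{l'}\exp(-(1-\mathrm{sim}_{ll'})/\tau)$. By (9), $Z_l-1=(K-1)e^{-\beta(1+O(L^{-5}))}$, and so $Z_{l'}/Z_l=e^{O(\beta L^{-5})}$. Thus
$$S_{ll}=1/Z_l,\qquad S_{l'l}=e^{-\beta(1+O(L^{-5}))}/Z_l\quad(l'\ne l).$$
Let $\boldsymbol\pi$ be a probability row vector with $\pi_l=p$. For some $\beta'=\beta(1+O(L^{-5}))$,
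$$(\boldsymbol\pi\mathbf S)_l=\frac{p+(1-p)e^{-\beta'}}{Z_l}=\alpha p+(1-\alpha)\varpi,\qquad\alpha=\frac{1-e^{-\beta'}}{Z_l},\quad\varpi=\frac{e^{-\beta'}}{Z_l-1+e^{-\beta'}}.$$

We use the following fact repeatedly. If $\phi$ is increasing and concave with $\phi(0)=0$, then a relative error of at most $\delta$ in $x$ causes a relative error of at most $\delta$ in $\phi(x)$. For $\phi(x)=1-e^{-x}$, this fact and $\beta\le L^2$ give
$$\varpi=\frac{1+O(L^{-3})}K,\qquad\frac1\alpha-1=(1+O(L^{-3}))\frac K{e^\beta-1}=(1+O(L^{-3}))\Big(\frac1{\bar\alpha}-1\Big).$$
For $\phi(x)=\log(1+x)$, it then gives $\log(1/\alpha)=(1+O(L^{-3}))\log(1/\bar\alpha)$. If $\beta=0$, both $\alpha$ and $\bar\alpha$ vanish, and we read both logarithms as $\infty$.

**Many factors.** Start from $\mathbf e_k^\top$ and multiply by the factors of $\boldsymbol\Pi$ in turn. Let $H=\sum\log(1/\alpha)$ and $\bar H=\sum\log(1/\bar\alpha)$, so that $H=(1+O(L^{-3}))\bar H$. Up to a negligible error,
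$$\Pi_{kl}=e^{-H}\mathbb 1[k=l]+(1-e^{-H})\frac{1+O(L^{-3})}K,\qquad\bar\Pi_{kl}=e^{-\bar H}\mathbb 1[k=l]+\frac{1-e^{-\bar H}}K.$$
For $k\ne l$, apply the fact to $1-e^{-x}$. For $k=l$, apply it to $-\log\big(1/K+(1-1/K)e^{-x}\big)$. This function is increasing, concave, zero at zero, and at most $\log K\le L$. In both cases, $\Pi_{kl}=(1+O(L^{-2}))\bar\Pi_{kl}$ up to a negligible error, whatever the number of factors. So Lemma A.3 applies with $\mathcal K=[K]$.

**The gain.** By symmetry, $\bar{\mathbf X}$ has a common diagonal entry $x$ and a common off-diagonal entry $x'$. Cauchy–Schwarz gives
$$\bar G_k=\frac{(x+(\chi_k-1)x')^2}{x^2+(K-1)x'^2}\le1+\frac{(\chi_k-1)^2}{K-1},$$
with equality when $x'/x=(\chi_k-1)/(K-1)$. To attain equality at time $t$, use $\tau=0$ in all earlier rounds and $e^{-\beta}=(\chi_k-1)/(K-1)$ in the last. Since $G_k^\star\ge1$, Lemma A.3 gives both claims. □

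## C Complete Proof for the Test Error

Fix $k$ and $t\ge1$. Define
$$\mathbf v=\frac1m\sum_{j,r}j\mathbf w^{(t)}_{k,j,r},\qquad\nu=\sigma_p\|\mathbf P\mathbf v\|,\qquad Q(\mathbf u)=\frac1m\sum_{j,r}j\,|\langle\mathbf w^{(t)}_{k,j,r},\mathbf u\rangle|.$$
Since $2\sigma(z)=z+|z|$, a test sample satisfies
$$2yf=\langle\mathbf v,\boldsymbol\mu_k\rangle+y\langle\mathbf v,\boldsymbol\xi\rangle+yQ(\boldsymbol\mu_k)+yQ(\boldsymbol\xi).\tag{17}$$
The map $(y,\boldsymbol\xi)\mapsto(-y,-\boldsymbol\xi)$ preserves the test distribution. It fixes the first two terms and negates the last two. If the first two terms have a negative sum, at least one of the paired samples is misclassified. Therefore
$$\mathrm{err}_k^{(t)}\ge\tfrac12\Phi\big(-\langle\mathbf v,\boldsymbol\mu_k\rangle/\nu\big).\tag{18}$$
Let $\bar\rho_i=m^{-1}\sum_{j,r}\rho_{k,i,j,r}$. Equation (3) and items 2 and 3 of Lemma A.1 give
$$\nu^2=(1+o(1))\Big(\frac{2a^2}m+\frac1d\sum_i\bar\rho_i^2\Big),\qquad\langle\mathbf v^{(0)},\boldsymbol\mu_k\rangle=o(\nu).\tag{19}$$

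### C.1 The First Claim of Theorem 4.5

Suppose that (6) fails. Then $\nu\ge a/\sqrt m\ge L^2K\sqrt{\bar n/d}$. By Lemma B.1, $\langle\mathbf v,\boldsymbol\mu_k\rangle\le o(\nu)+O(nL\,\mathrm{SNR}^2)$. Since $\sqrt s=\sqrt{\bar nd}\,\mathrm{SNR}^2$, we get
$$\langle\mathbf v,\boldsymbol\mu_k\rangle/\nu\le o(1)+O(\sqrt s/L).$$
The claim follows from (18) and $G_k^\star\ge1$.

Now suppose that (6) holds. Put
$$b=\bar n\,\mathrm{SNR}^2\sum_{l\sim k}X_{kl},\qquad\nu_0=\tfrac12\sqrt{\bar n/d}\,\|\mathbf X_k\|,\qquad\text{so that}\quad b/\nu_0=2\sqrt{sG_k}.$$
Lemma 5.1(c) gives $\langle\mathbf v,\boldsymbol\mu_k\rangle=(1+o(1))b+o(\nu)$. By (15) and Lemma 5.1(a,b),
$$\bar\rho_i=\big(\tfrac12+o(1)\big)X_{k,k(i)}+\zeta_i,\qquad0\le\zeta_i\lesssim\kappa.\tag{20}$$
Hence $\nu\ge(1-o(1))\nu_0$. Now (18) and Lemma 5.3 prove the claim. □

**Remark.** The first case applies to all weight sequences, and it occurs whenever $m\le\bar n$. For $s=O(1)$ it gives error at least $1/4-o(1)$, even for FedAvg with identical signals and $K\to\infty$. The upper bound in Theorem 4.4 of Huang et al. therefore needs an additional condition on initialization or width. The bounds of Li et al. (2026) contain an initialization term. We use neither result.

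### C.2 Theorem 4.4 and the Second Claim of Theorem 4.5

Assumption 4.3 gives $\kappa\le K/(\bar nm)$. Together with Assumption 4.2, this yields $d\ge m^3$ and $K\kappa\le K^2/(\bar nm)=o(K/(a^2d))=o(1)$.

For $t\ge3/\kappa$, (12) gives $\|\mathbf X_k\|\ge K^{-1/2}$. So $\kappa\sqrt K=o(\|\mathbf X_k\|)$, and Assumption 4.3 gives $a/\sqrt m=o(\nu_0)$. Also $\nu_0\lesssim L\sqrt{n/d}=o(a)$. By (19) and (20),
$$\nu=(1+o(1))\nu_0,\qquad a/\sqrt m=o(\nu),\qquad\nu=o(a).\tag{21}$$

**The signal patch.** Since $d\ge m^3$, we have $a\,\mathrm{SNR}\sqrt L\le a/\sqrt m$. Lemma 5.1(c) then gives $\langle\mathbf w_{k,j,r},\boldsymbol\mu_k\rangle=j(1+o(1))b/2+o(\nu)$ for every filter. Hence $Q(\boldsymbol\mu_k)=o(b)+o(\nu)$.

**The noise patch.** By Lemma 5.1(a), each filter has $\sum_i\rho_{k,i,j,r}^2\lesssim\bar n\|\mathbf X_k\|^2\lesssim d\nu^2$. Expand (3) and use item 2 of Lemma A.1. The Gaussian variables $\langle\mathbf w_{k,j,r},\boldsymbol\xi\rangle$ have covariance matrix $a^2\mathbf I$ up to entrywise errors
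$$O\big(a^2\sqrt{L/d}+a\nu\sqrt{nL/d}+\nu^2\big)=o(a\nu).$$
So their standard deviations are $a+o(\nu)$ and their correlations are $o(\nu/a)$. The leading terms for $j=1$ and $j=-1$ cancel, which gives $\mathbb EQ(\boldsymbol\xi)=o(\nu)$.

Jointly standard Gaussian variables $U,V$ with correlation $q$ satisfy $0\le\mathrm{Cov}(|U|,|V|)\le q^2$, because the Hermite expansion of $|\cdot|$ has only even terms. Therefore
$$\mathrm{Var}\,Q(\boldsymbol\xi)\lesssim a^2/m+o(\nu^2)=o(\nu^2).$$

By (17) and (21), $2yf/\nu$ is the sum of the constant $(2+o(1))\sqrt{sG_k}$ (for each label), a standard Gaussian, and a term with second moment $o(1)$. Theorem 4.4 follows, since $\Phi(-(1+o(1))x)=\Phi(-x)+o(1)$ uniformly in $x\ge0$. Combining it with Lemma 5.3 proves the second claim of Theorem 4.5. □

### C.3 Proof of Theorem 4.6

Let $\mathcal K$ be the group of client $k$. Since $\bar ns\ge L^7$, (8) gives
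$$\mathrm{sim}_{ll'}=\tfrac12\sqrt{\bar ns/d}\,\big(\mathbb 1[l\sim l']+O(L^{-3})\big)\qquad(l\ne l').$$
For $l\in\mathcal K$, the corrected diagonal obeys the same formula, because $\chi_k\ge2$. The logits in these rows are therefore $L^2\mathbb 1[l'\in\mathcal K]+O(1/L)$. The weights are $(1+o(1))/\chi_k$ inside $\mathcal K$ and negligible outside.

In any product $\boldsymbol\Pi$, a row indexed by $\mathcal K$ thus has negligible mass outside $\mathcal K$. If the product contains an aggregation, its rightmost aggregation makes the entries inside $\mathcal K$ equal to $(1+o(1))/\chi_k$. Otherwise the product is $\mathbf I$.

Lemma A.3 applies, with $\bar{\mathbf S}$ equal to FedAvg on $\mathcal K$. At the end of each round, $\bar G_k=\chi_k$. Theorem 4.4 completes the proof. □

### C.4 Proof of Theorem 4.7

For $l\ne l'$, we have $\mathbb P(|\Delta_l|=|\Delta_{l'}|)=O(\bar n^{-1/2})$. Since $K^4=o(\bar n)$, all the $|\Delta_l|$ are distinct with probability $1-o(1)$. By (16), the $\omega_l$ then differ pairwise by at least $2\bar n^{-3}$. The error in (7) is $O(\bar n^{-7/2})$. So in every round, every client ranks the others by increasing $|\Delta_l|$.

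With probability $1-o(1)$, the matrix $\mathbf X^{(t)}$ therefore equals a function of the labels alone. Let $\mathbf u$ be row $k$ of this function, normalized to unit length. It is independent of the signal assignment. By Cauchy–Schwarz,
$$\mathbb E\Big[\Big(\sum_{l\sim k}u_l\Big)^2\,\Big|\,\mathbf u\Big]\le\Big(u_k+\frac1C\sum_{l\ne k}u_l\Big)^2+\frac1C\sum_{l\ne k}u_l^2\le1+\frac{K-1}{C^2}+\frac1C\le2+\frac K{C^2}.$$
The function $G\mapsto\Phi(-2\sqrt{sG})$ is convex and decreasing. Theorem 4.4 and Jensen's inequality complete the proof. □
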